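# A Short Proof of the Complexity Bounds for Derivative-Free Policy Optimization in Structured $\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Keivan, Dullerud, Seiler and Hu proved that, with high probability, two-point random search for static output-feedback $\mathcal H_\infty$ control keeps its iterates stabilizing and finds a $(\delta,\epsilon)$-stationary point in $O(d^{3/2}\delta^{-1}\epsilon^{-4})$ steps. We give a short, self-contained proof for the same algorithm and parameters, with better success probabilities. Capping the cost at a fixed level makes it Lipschitz on the whole space. One application of Markov's inequality then gives feasibility and stationarity together, for both exact and inexact oracles. We also give a direct proof of the $\mathcal H_\infty$-norm estimation bound used in the model-free case.

## 1 Introduction

Structured $\mathcal H_\infty$ synthesis minimizes a nonsmooth cost over the open, nonconvex set of stabilizing gains. Guo et al. [1] analyzed a method for this problem that uses only cost values. Their main result, [1, Theorem 3.7], treats exact values, and [1, Theorem 4.2] extends it to estimated values.

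Much of their proof deals with the boundary of the feasible set. The smoothed cost is defined only away from that boundary, so every step must be confined before a descent inequality can be used. We remove this difficulty by smoothing the capped cost $\min\{J,100J(K^0)\}$ instead. The cap appears only in the analysis. The table compares the two proofs.

| Task | In [1] | Here |
|---|---|---|
| Justify the descent inequality | Coercivity, compactness, three separation constants, a step-length bound | The capped cost is globally Lipschitz |
| Smoothing estimates | Quoted from [2], with concentration of measure for the second moment | Proved by the divergence theorem and Cauchy–Schwarz |
| Feasibility | A supermartingale and Doob's inequality | One telescoping sum and Markov's inequality |
| Stationarity | A second recursion, Markov's inequality, a union bound | The same inequality |
| Inexact oracle | The argument is repeated | The same inequality |

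This gives two sets of results.

1. *Exact oracle.* We prove [1, Theorem 3.7] in full, for a wider range of parameters (Theorem 3.3).
2. *Inexact oracle.* We prove a sharper form of [1, Theorem 4.1] (Theorem 4.1). We also prove [1, Theorem 4.2] for the stepsize treated in its original proof (Theorem 4.2). The printed statement allows a second stepsize, for which it can fail (Section B.2).

**More discussions on related work.** The algorithm and its link to Goldstein stationarity are due to Lin, Zheng and Jordan [2]. The smoothing estimates are known: see [3] for the gradient formula, [4] for smoothness, and [5] for the second moment. Poincaré inequalities are used for such moments in [6], and our proof of that estimate is the Maurey–Pisier rotation argument [7]. Stopped descent arguments appear in policy optimization in [8]. Li et al. [9] apply Markov's inequality to the cost at an exit time, as we do. Truncation is also a familiar device. Our contribution is to use it to remove the confinement argument, and to charge both kinds of failure to one random variable.

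Later high-probability analyses concern other methods. Xia, Lin and Deng [10] use adaptive stepsizes for locally Lipschitz functions. Wang and Tang [11] treat state feedback with a proximal method and a generalized Freedman inequality. We know of no earlier simplification of the proof in [1].

For norm estimation, [1] reduces to a scalar theorem of Tu, Boczar and Recht [12], who follow Böttcher and Grudsky [13] in testing with a windowed sinusoid. We keep that idea, but use the classical Fejér–Korovkin window on both input and output. This avoids their Hankel correction term. Gap-free bounds for power iteration are classical as well; see [14].

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We identify gains in $\mathbb R^{n_u\times n_y}$ with vectors in $\mathbb R^d$, where $d=n_un_y$, using the Frobenius norm $\|\cdot\|_F$. The closed ball of radius $\delta$ about $K$ is $\mathbb B_\delta(K)$. For other vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. The spectral radius is $\rho(\cdot)$.

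### 2.2 Static output feedback $\mathcal H_\infty$ control

The plant is $x_{t+1}=Ax_t+Bu_t+w_t$, $y_t=Cx_t$, with feedback $u_t=-Ky_t$. Put
$$A_K=A-BKC,\qquad \mathcal K=\{K:\rho(A_K)<1\},$$
$$P(z)=(Q+C^{\mathsf T}K^{\mathsf T}RKC)^{1/2}(zI-A_K)^{-1}.$$
For $K\in\mathcal K$ the cost is $J(K)=\|P\|_\infty=\max_\omega\|P(e^{j\omega})\|$. We set $J=+\infty$ outside $\mathcal K$. Given an initial gain $K^0$, write
$$J_0=J(K^0),\qquad \mathcal S^0=\{J\le50J_0\},\qquad \mathcal S^1=\{J\le100J_0\}.$$
The following hypotheses are those of [1], where $L$ is called $L_1$. They are in force throughout.

**Assumption 2.1.** We have $K^0\in\mathcal K$, $Q\succ0$ and $R\succ0$, and $C$ has full row rank. Moreover, $|J(K)-J(K')|\le L\|K-K'\|_F$ for all $K,K'\in\mathcal S^1$.

Let $\partial J$ be the Clarke subdifferential, which contains $\nabla J$ wherever the gradient exists. When $\mathbb B_\delta(K)\subset\mathcal K$, the Goldstein subdifferential is the compact convex set
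$$\partial_\delta J(K)=\operatorname{conv}\bigcup_{K'\in\mathbb B_\delta(K)}\partial J(K').$$
The gain $K$ is *$(\delta,\epsilon)$-stationary* if this set has an element of norm at most $\epsilon$.

### 2.3 Randomized smoothing

Let $U$ be uniform on the unit ball of $\mathbb R^d$, and let $W$ be uniform on the unit sphere. For $\delta>0$ and $\kappa\ge0$, set
$$\beta=\frac{\sqrt d\,L}{\delta},\qquad \sigma^2=5dL^2+\Big(\frac{d\kappa}{\delta}\Big)^2.$$

**Lemma 2.2.** *Let $F:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, and put $F_\delta(K)=\mathbb E F(K+\delta U)$. Fix $K$. Let $\zeta$ be a random variable, possibly dependent on $W$, with $|\zeta|\le\kappa$, and define*
$$g=\frac d\delta\Big(\frac{F(K+\delta W)-F(K-\delta W)}2+\zeta\Big)W.$$
*Then:*

*(i) $|F_\delta-F|\le\delta L$ and $\nabla F_\delta(K)=\mathbb E\nabla F(K+\delta U)$. In particular, $\|\nabla F_\delta\|_F\le L$.*

*(ii) $\nabla F_\delta$ is $\beta$-Lipschitz, and $\|\mathbb Eg-\nabla F_\delta(K)\|_F\le\sqrt d\,\kappa/\delta$.*

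*(iii) $\mathbb E\|g\|_F^2\le2\sigma^2$.*

All proofs, including the proof of this lemma, are in Section A.

### 2.4 Problem formulation: two zeroth-order oracles

A query at $K\in\mathcal S^1$ returns a value $\hat J(K)$ with $|\hat J(K)-J(K)|\le\kappa$. The oracle is *exact* if $\kappa=0$ and *inexact* otherwise. Errors may depend on the past and on the current search direction. Nothing is assumed about queries outside $\mathcal S^1$.

**Algorithm 1** ([1, 2]). The inputs are $K^0$, a radius $\delta$, a stepsize $\eta$ and an integer $T\ge1$.

1. For $t=0,\dots,T-1$, draw a fresh copy $W^t$ of $W$ and set
$$g^t=\frac d{2\delta}\big(\hat J(K^t+\delta W^t)-\hat J(K^t-\delta W^t)\big)W^t,\qquad K^{t+1}=K^t-\eta g^t.$$
2. Return $K^r$, where $r$ is uniform on $\{0,\dots,T-1\}$ and independent of the iterations.

We call a run *successful* if $K^0,\dots,K^{T-1}$ all lie in $\mathcal S^0$, and hence are stabilizing, and $K^r$ is $(\delta,\epsilon)$-stationary. As in [1], parameters are understood to make the formulas for $T$ integers.

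## 3 Main Results

### 3.1 Optimization landscape

The convergence proof needs only one fact about the control problem.

**Lemma 3.1.** *The capped cost $F=\min\{J,100J_0\}$ is $L$-Lipschitz on all of $\mathbb R^d$.*

### 3.2 One bound for both oracles

**Theorem 3.2.** *If $0<\delta\le J_0/L$ and $\eta T\epsilon^2\ge49J_0$, then*
$$\Pr(\text{the run is not successful})\le\frac{2J_0+\beta\eta T(\kappa+\eta\sigma^2)}{49J_0}.\tag{1}$$

### 3.3 Analysis for the exact oracle case

Substituting the parameters of [1] into (1) gives its main theorem.

**Theorem 3.3.** *Let $\kappa=0$, $c\ge1$ and $\upsilon\ge1$. Suppose that*
$$0<\delta\le\frac{J_0}{L},\qquad 0<\eta\le\frac{\delta\epsilon^2}{3500\,c\,d^{3/2}L^3},\qquad T=\frac{\upsilon\delta J_0}{50\,\eta^2c\,d^{3/2}L^3}.$$
*Then Algorithm 1 is successful with probability at least*
$$1-\frac{2+\upsilon/10}{49}\ \ge\ 0.959-0.0021\upsilon.$$

**Parameters.** In [1, Theorem 3.7], $T$ is given by the same formula, while $\delta$ and $\eta$ are minima of our upper bounds and further quantities. Those choices are therefore covered. The number $c$ in [1] is an absolute constant for which smoothing yields a $cL\sqrt d/\delta$-Lipschitz gradient. The function $|x|$ on $\mathbb R$ shows that any such constant is at least $1$. Section B.1 also covers a smaller, problem-dependent $c$.

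**Probability bounds.** The bounds in [1] are $0.95-0.01\upsilon$ for feasibility and $0.87-0.17\upsilon^{-1/2}-0.01\upsilon$ for stationarity. Our bound for the joint event exceeds both.

**Sample complexity.** The largest permitted stepsize gives $T=\Theta(J_0d^{3/2}L^3\delta^{-1}\epsilon^{-4})$ for fixed $c$ and $\upsilon$.

## 4 Sample Complexity for the Model-Free Case

### 4.1 Complexity of $\mathcal H_\infty$ norm estimation for MIMO systems

Fix $K\in\mathcal K$ and expand $P(z)=\sum_{k\ge1}P_kz^{-k}$. Let $T_N=(P_{i-l})_{i,l=0}^{N-1}$, with $P_k=0$ for $k\le0$. After $n$ steps from a unit vector $v^0$, power iteration returns
$$\hat J(K)=\frac{\|T_Nv\|}{\|v\|},\qquad v=(T_N^{\mathsf T}T_N)^nv^0.$$
Let $\theta_0<\pi/2$ be the angle between $v^0$ and a leading eigenvector of $T_N^{\mathsf T}T_N$.

**Theorem 4.1.** *Let $\rho(A_K)<\gamma<1$ and $P^\gamma(z)=\gamma P(\gamma z)$. For $N\ge2$ and $n\ge1$,*
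$$0\le J(K)-\hat J(K)\le\frac{\pi^2\gamma\|P^\gamma\|_\infty}{(1-\gamma)^3N^2}+\frac{\|P\|_\infty\tan^2\theta_0}{2n+1}.\tag{2}$$

The proof also gives $\|P\|_\infty\le\|P^\gamma\|_\infty/(1-\gamma)$. Hence the first term of (2) is at most
$$\frac{\pi^2\gamma\|P^\gamma\|_\infty^2}{\|P\|_\infty(1-\gamma)^4N^2},$$
which is smaller than the truncation bound [1, (15)]. The second term improves the rate $n^{-2/3}$ of [1, (16)], with the same constant $\tan^2\theta_0$.

### 4.2 Sample complexity of zeroth-order optimization

**Theorem 4.2.** *Let $c\ge1$, $\upsilon\ge1$, $0<\delta\le J_0/L$ and $\kappa\le\delta\epsilon^2/(100dL)$. Put*
$$\Gamma=cL\sqrt d\Big(16\sqrt{2\pi}\,dL^2+\Big(\frac{d\kappa}\delta\Big)^2\Big),\qquad \eta=\frac{\delta\epsilon^2}{100\Gamma},\qquad T=\frac{\upsilon\delta J_0}{2\eta^2\Gamma}.$$
*Then Algorithm 1 is successful with probability at least $1-(2+\upsilon)/49$.*

This exceeds both bounds of [1, Theorem 4.2], namely $0.95-0.03\upsilon$ and $0.8-0.15\upsilon^{-1/2}-0.03\upsilon$.

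To count samples, assume that $\tan\theta_0$ is bounded uniformly in $K$ and $N$. The count in [1] also treats it as a constant. The other constants in (2) are uniform on $\mathcal S^1$ (Section A.5), so $N=O(\kappa^{-1/2})$ and $n=O(\kappa^{-1})$ suffice. With $\kappa=\delta\epsilon^2/(100dL)$ and small $\epsilon$, this gives
$$nNT=O\Big(\frac{d^3L^{9/2}}{\delta^{5/2}\epsilon^7}\Big).$$
The corresponding order in [1, (21)] is $d^{7/2}L^5\delta^{-3}\epsilon^{-8}$. Both counts suppress plant-dependent constants.

## 5 Conclusion and Future Work

Once the cost is capped, the descent inequality holds for steps of any length. Feasibility and stationarity then follow from one expectation bound. We have not addressed whether the rates are optimal for $\mathcal H_\infty$ costs, or how to remove the assumption on $\theta_0$ from the sample count.

# Supplementary Material

## A Detailed Proofs

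Sections A.1–A.4 form the complete proof of the main theorem.

### A.1 Proof of Lemma 2.2

(i) The first claim follows from $\|\delta U\|_F\le\delta$. By Rademacher's theorem, $F$ is differentiable almost everywhere. Dominated convergence then gives the gradient formula.

(ii) The divergence theorem on the ball, which holds for Lipschitz functions, turns (i) into
$$\nabla F_\delta(K)=\frac d\delta\,\mathbb E[F(K+\delta W)W].$$
Every unit vector $v$ satisfies $\mathbb E\langle W,v\rangle^2=1/d$. By Cauchy–Schwarz, any random variable $h$ with $|h|\le m$ therefore satisfies
$$\|\mathbb E[hW]\|_F\le m/\sqrt d.$$
Taking $h=F(K+\delta W)-F(K'+\delta W)$ shows that $\nabla F_\delta$ is $\beta$-Lipschitz. Since $W$ and $-W$ have the same law, $\mathbb Eg-\nabla F_\delta(K)=(d/\delta)\mathbb E[\zeta W]$. Taking $h=\zeta$ gives the second claim.

(iii) Put $D=F(K+\delta W)-F(K-\delta W)$. Since $\|g\|_F^2\le2(d/\delta)^2(D^2/4+\kappa^2)$, it suffices to show that
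$$\mathbb ED^2\le20\delta^2L^2/d.$$
For $d=1$, this follows from $|D|\le2\delta L$. Let $d\ge2$. We may assume that $F$ is $C^1$: by (i) and (ii), the functions $F_s$ are $C^1$ and $L$-Lipschitz, and they converge uniformly to $F$ as $s\downarrow0$.

Let $(W,V)$ be a uniformly random orthonormal pair. The half circle $W_\theta=W\cos\theta+V\sin\theta$, $0\le\theta\le\pi$, joins $W$ to $-W$. For each $\theta$, the pair $(W_\theta,\dot W_\theta)$ has the law of $(W,V)$. Hence Cauchy–Schwarz gives
$$\mathbb ED^2=\delta^2\,\mathbb E\Big(\int_0^\pi\langle\nabla F(K+\delta W_\theta),\dot W_\theta\rangle\,d\theta\Big)^2\le\pi^2\delta^2\,\mathbb E\langle\nabla F(K+\delta W),V\rangle^2.$$
Given $W$, the vector $V$ is uniform on the unit sphere of $W^\perp$. The last expectation is thus at most $L^2/(d-1)$. Finally, $\pi^2/(d-1)\le20/d$. $\square$

### A.2 Proof of Lemma 3.1

For $K\in\mathcal K$, take a unit eigenvector of $A_K$ with eigenvalue $\rho(A_K)e^{j\omega}$. Applying $P(e^{j\omega})$ to it gives
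$$J(K)\ge\frac{\sqrt{\lambda_{\min}(Q)}}{1-\rho(A_K)}.\tag{3}$$
On the open set $\mathcal K$, the cost is continuous, being a maximum over $\omega\in[0,2\pi]$ of a jointly continuous function. By (3) and the continuity of $\rho$, the map $J:\mathbb R^d\to(0,\infty]$ is continuous everywhere.

If $K$ and $K'$ both lie in $\mathcal S^1$, or both lie outside it, the Lipschitz bound for $F$ is immediate. Suppose that $K\in\mathcal S^1$ and $K'\notin\mathcal S^1$. The segment between them contains a point $Z$ with $J(Z)=100J_0$. Then $Z\in\mathcal S^1$, and
$$0\le F(K')-F(K)=J(Z)-J(K)\le L\|Z-K\|_F\le L\|K'-K\|_F.\qquad\square$$

### A.3 Proof of Theorem 3.2

Let $F$ be the capped cost and put $f=F_\delta$. Then $0\le f\le100J_0$ and $|f-F|\le J_0$.

If $K\in\mathcal S^0$, then $F\le51J_0$ on $\mathbb B_\delta(K)$. This ball therefore lies in the open set $\{F<100J_0\}\subset\mathcal S^1$, on which $F=J$. Consequently, the estimator computed at $K$ has the form in Lemma 2.2. Moreover, since $\partial_\delta J(K)$ is closed and convex,
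$$\nabla f(K)=\mathbb E\nabla J(K+\delta U)\in\partial_\delta J(K).\tag{4}$$

Let $\tau$ be the first $t<T$ with $K^t\notin\mathcal S^0$, or $\tau=T$ if there is none. Write $\mathbb E_t$ for expectation given the history before $W^t$ is drawn. That history determines the event $\{t<\tau\}$. On this event, the global smoothness of $f$ and Lemma 2.2 give
$$\begin{aligned}\mathbb E_tf(K^{t+1})&\le f(K^t)-\eta\langle\nabla f(K^t),\mathbb E_tg^t\rangle+\tfrac12\beta\eta^2\,\mathbb E_t\|g^t\|_F^2\\&\le f(K^t)-\eta\|\nabla f(K^t)\|_F^2+\beta\eta(\kappa+\eta\sigma^2).\end{aligned}\tag{5}$$
This holds whether or not $K^{t+1}$ is stabilizing.

Multiply (5) by $\mathbf 1_{t<\tau}$, take expectations, and sum over $t<T$. Since $f(K^0)\le2J_0$ and $r$ is uniform and independent of the iterations,
$$\mathbb E\Big[f(K^\tau)+\eta T\|\nabla f(K^r)\|_F^2\,\mathbf 1_{r<\tau}\Big]\le2J_0+\beta\eta T(\kappa+\eta\sigma^2).$$
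Both terms in the bracket are nonnegative. On an unsuccessful run, one of them exceeds $49J_0$:

- If $\tau<T$, then $F(K^\tau)>50J_0$, so $f(K^\tau)>49J_0$.
- If $\tau=T$ and $K^r$ is not $(\delta,\epsilon)$-stationary, then $\|\nabla f(K^r)\|_F>\epsilon$ by (4). The second term then exceeds $\eta T\epsilon^2\ge49J_0$.

Markov's inequality now gives (1). $\square$

### A.4 Proof of Theorem 3.3

The bound on $\eta$ gives $\eta T\epsilon^2\ge70\upsilon J_0$. Since $\kappa=0$, we have $\beta\eta^2T\sigma^2=\upsilon J_0/(10c)\le\upsilon J_0/10$. Apply (1). $\square$

### A.5 Proof of Theorem 4.1

Parseval's identity gives $\hat J(K)\le\|T_N\|\le J(K)$. We bound the two gaps separately.

**Finite horizon.** Put $\phi_t=\sqrt{2/N}\sin(\pi t/N)$ for $0\le t\le N$, and $\phi_t=0$ for all other integers. Then $\|\phi\|=1$. Let $S$ be the shift on $\ell_2(\mathbb Z)$, and put $\alpha_k=\langle\phi,S^k\phi\rangle$. For $0<t<N$ we have $\phi_{t-1}+\phi_{t+1}=2\cos(\pi/N)\phi_t$, so $\alpha_1=\cos(\pi/N)$. By the triangle inequality,
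$$0\le1-\alpha_k=\tfrac12\|\phi-S^k\phi\|^2\le k^2(1-\alpha_1)\le\frac{\pi^2k^2}{2N^2}.$$

Choose $\omega$ and complex unit vectors $x,y$ with $y^*P(e^{j\omega})x=J(K)$. The block vectors $p=(\phi_{l+1}e^{j\omega l}x)_{l=0}^{N-1}$ and $q=(\phi_ie^{j\omega i}y)_{i=0}^{N-1}$ have norm one, and
$$q^*T_Np=\sum_{k\ge0}\alpha_k\,e^{-j\omega(k+1)}\,y^*P_{k+1}x.$$
Replacing every $\alpha_k$ by $1$ turns this sum into $J(K)$.

The matrices $\gamma^{-k}P_{k+1}$ are Fourier coefficients of $P^\gamma$, so $\|P_{k+1}\|\le\gamma^k\|P^\gamma\|_\infty$. Summing over $k$ gives $\|P\|_\infty\le\|P^\gamma\|_\infty/(1-\gamma)$. The same bound yields
$$J(K)-\|T_N\|\le|J(K)-q^*T_Np|\le\frac{\pi^2\|P^\gamma\|_\infty}{2N^2}\sum_{k\ge0}k^2\gamma^k\le\frac{\pi^2\gamma\|P^\gamma\|_\infty}{(1-\gamma)^3N^2}.$$

**Power iteration.** Let $1=\mu_1\ge\mu_2\ge\dots\ge0$ be the eigenvalues of $T_N^{\mathsf T}T_N/\|T_N\|^2$. Let $a_i$ be the coordinates of $v^0$ in an orthonormal eigenbasis, with $|a_1|=\cos\theta_0$. For $0\le\mu\le1$,
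$$(2n+1)\mu^{2n}(1-\mu)\le(1+\mu+\dots+\mu^{2n})(1-\mu)\le1.$$
Therefore
$$1-\frac{\hat J(K)}{\|T_N\|}\le1-\frac{\hat J(K)^2}{\|T_N\|^2}=\frac{\sum_{i\ge2}a_i^2\mu_i^{2n}(1-\mu_i)}{\sum_ia_i^2\mu_i^{2n}}\le\frac{\tan^2\theta_0}{2n+1}.$$
Multiplying by $\|T_N\|\le\|P\|_\infty$ and adding the first gap proves (2). $\square$

**Uniformity on $\mathcal S^1$.** The set $\mathcal S^1$ is closed by Section A.2. It is bounded because $J(K)\ge\|P_1\|\ge\|R^{1/2}KC\|$ and $C$ has full row rank. By (3), a single $\gamma<1$ exceeds $\rho(A_K)$ throughout $\mathcal S^1$. For this $\gamma$, the norm $\|P^\gamma\|_\infty$ is continuous in $K$, and hence bounded on $\mathcal S^1$.

### A.6 Proof of Theorem 4.2

Here $\eta T\epsilon^2=50\upsilon J_0$. The bound on $\kappa$ gives $\beta\eta T\kappa\le\upsilon J_0/2$. Since $\beta\sigma^2\le\Gamma/\delta$, we also have $\beta\eta^2T\sigma^2\le\upsilon J_0/2$. Apply (1). $\square$

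## B More on the Original Statements

The stepsizes in [1] involve $J^*=\inf J$ and a number $\xi>0$ such that the closed $\xi$-neighborhood of $\mathcal S^0$ lies in $\mathcal S^1$. Neither was needed above.

### B.1 A problem-dependent smoothness constant

Let $J_\delta$ be the ball average of $J$. (Definition 2.2 of [1] writes a sphere, but the results it quotes from [2] concern the ball.) One may read [1, Theorem 3.7] as assuming that $\nabla J_\delta$ is $c\beta$-Lipschitz on $\mathcal S^1$ for some $c>0$, possibly below $1$.

Our proof covers this reading too. That theorem also imposes $\eta\le2\delta\xi/(d(100J_0-J^*))$, so a step from $\mathcal S^0$ has length at most $\xi$ and its whole segment lies in $\mathcal S^1$. Since $J_\delta=F_\delta$ near $\mathcal S^0$, both (4) and (5) hold with $f=J_\delta$ and with $c\beta$ in place of $\beta$. If $\tau<T$, then $J_\delta(K^\tau)\ge F_\delta(K^\tau)>49J_0$. Finally, $c\beta\eta^2T\sigma^2=\upsilon J_0/10$, so the probability bound of Theorem 3.3 is unchanged.

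### B.2 The stepsize for the inexact oracle

Theorem 4.2 of [1] is printed with
$$\eta=\min\Big\{\frac{\delta\xi}{d\kappa(100J_0-J^*)},\ \frac{\delta\epsilon^2}{100\Gamma}\Big\}.$$
Its proof takes $\epsilon$ small enough that the second entry is the minimum. This is the case covered by our Theorem 4.2. Some restriction of this kind is necessary under the stated error bound [1, (18)].

To see this, take the scalar problem $A=0$, $B=C=Q=R=1$, $K^0=0$, for which $\mathcal K=(-1,1)$. Let $\epsilon^2=200L^2$ and $\kappa=2\delta L$. Every sufficiently small $\xi$ is admissible, so $\eta$ can be arbitrarily small. Choose it so that $2\delta/(\eta L)$ is not an integer.

The points $t\eta L\pm\delta$, for $t=0,1,\dots$, are then distinct. With $F$ the capped cost, define
$$\hat J(t\eta L\pm\delta)=F(t\eta L)\mp\delta L,$$
and let $\hat J=J$ elsewhere. By Lemma 3.1, the error on $\mathcal S^1$ is at most $\kappa$. Every estimator equals $-L$, so $K^t=t\eta L$. Since $\eta T=\upsilon\delta J_0/(2\eta\Gamma)\to\infty$ as $\eta\to0$, the run leaves $\mathcal K$ with certainty when $\xi$ is small enough.
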